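# Few weak ties: communities at every scale for independent cascades on arbitrary undirected networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wilder, Immorlica, Rice and Tambe analyze influence maximization in an unknown network by assuming that it consists of communities, each with one large cluster and few live edges to the others. We prove that a form of this structure is present in the independent cascade on every finite undirected network.

Take the regions influenced by $K$ fixed seeds at rate $(1-\epsilon)t$, and merge those which become connected at rate $t$. In an independent cascade at rate $(1-\epsilon)t$, the merged regions can be separated by deleting $O(K/\epsilon^2)$ live edges in expectation. This bound does not depend on the network, and it is optimal in both $K$ and $\epsilon$.

We deduce that, at most rates, the $n$ nodes can be split into $K\cdot\mathrm{poly}(1/\delta)$ fixed communities, each meeting at most one cluster of size at least $n/K$ once $\delta n$ nodes are discarded in expectation. Here $K$ may grow arbitrarily with $n$. With $K\delta^{-O(1/\delta)}$ communities, the share of each community in its cluster is also predictable, and an exponential dependence on $1/\delta$ is then necessary.

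## Contents

1. Theoretical analysis of cascade communities
2. Exploring and seeding an arbitrary network
3. Lower bounds and limitations

# 1 Theoretical analysis of cascade communities

This section proves the bound on weak ties and derives two community decompositions from it.

## 1.1 Preliminaries

Let $G$ be any finite undirected graph. We fix a set of $n\ge1$ *target* nodes whose influence we wish to count. By default, every node is a target. The *size* $|B|$ of a set of nodes $B$ is the number of targets in it.

Each edge $e$ has a weight $w_e>0$. In a *cascade at rate $t$*, each edge $e$ independently receives a Poisson$(tw_e)$ number of parallel copies, called *live edges*. The connected components of the live edges are *clusters*, and a seed influences its whole cluster. This is the live-edge form of the independent cascade model [14], with propagation probabilities $1-e^{-tw_e}$. A uniform probability $q$ corresponds to $w_e=1$ and $t=-\ln(1-q)$.

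Given $t>0$ and $\epsilon\in(0,1)$, we use three cascades:

- $\omega$ is a cascade at rate $t$.
- $\omega^-$ keeps each live edge of $\omega$ independently with probability $1-\epsilon$. It has rate $(1-\epsilon)t$.
- $\xi$, the *pilot*, has rate $(1-\epsilon)t$ and is independent of $(\omega^-,\omega)$.

Fix a real number $K\ge1$. A cluster is *large* if its size is at least $n/K$. We consider two choices of an *active set* $A$:

**(a)** the nodes influenced in $\omega^-$ by a fixed set of at most $K$ seeds;

**(b)** the union of the large clusters of $\omega^-$.

A *territory* is a nonempty set $A\cap D$, where $D$ is a cluster of $\omega$. Let $Z(\xi)$ be the least number of live edges whose deletion from $\xi$ leaves no path between different territories. We call a minimum such set the *weak ties* of $\xi$.

The *logarithmic measure* of a set of rates is its measure under $dt/t$. We write $\nabla_eF$ for the change in a function $F$ of the cascade when a live copy of $e$ is added.

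We use the following standard facts. The first is Russo's formula, the second is the Poincaré inequality, and the third is Harris's inequality combined with Strassen's coupling theorem.

**Lemma 1** ([15, 17]). *Let $F$ be a bounded function of a cascade at rate $t$.*

- $\frac{d}{dt}\mathbb E[F]=\sum_e w_e\,\mathbb E[\nabla_eF]$.
- $\mathrm{Var}(F)\le t\sum_e w_e\,\mathbb E[(\nabla_eF)^2]$.
- *Increasing events are positively correlated. Hence a cascade conditioned on a decreasing event can be coupled to be a subgraph of an unconditioned one.*

We also use a path-packing theorem.

**Lemma 2** (Lovász [16], Cherkassky [7]). *Consider a multigraph with a set of terminals, in which every other node has even degree. Let $\lambda_a$ be the least number of edges separating terminal $a$ from all other terminals. Then there are $\frac12\sum_a\lambda_a$ edge-disjoint paths, each joining two distinct terminals and having no terminal in its interior.*

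## 1.2 Summary

### The results and their motivation

Wilder et al. [18] analyze their algorithm ARISEN on a stochastic block model whose communities may be much smaller than the network. Their argument rests on three properties:

1. Each community has few live edges to the others (Assumption 4 of their supplement).
2. A short random walk stays in the community where it starts.
3. Each community has one giant cluster, which occupies a predictable fraction of it.

Real networks are not drawn from a block model, so it is natural to ask how much of this picture depends on the model. We show that a version of each property holds on every undirected network.

- **Few weak ties (Theorem 1).** At every rate and for every slack $\epsilon$, we have $\mathbb E[Z(\xi)]\le14K/\epsilon^2$. As a result, a random walk on the pilot from a uniform target is unlikely to meet two territories of type (b) within $o(\epsilon^2n/K)$ steps (Corollary 2).
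- **Communities at every scale (Theorem 2).** There are $O(K/(\epsilon\delta)^2)$ fixed communities such that each meets at most one territory of type (b), up to an expected error of $\delta n$ targets. Outside a set of rates of logarithmic measure $\delta$, the slack can be removed using $O(K/\delta^6)$ communities (Corollary 1).
- **Predictable cores (Theorem 3).** Outside a set of rates of logarithmic measure $\delta$, and with $K\delta^{-O(1/\delta)}$ communities, each community's cluster also occupies a predictable fraction of it. The total expected error is again $\delta n$.

Algorithm 1 builds the communities of Theorem 2 by cutting a few pilots into pieces. Given the pilots, it runs in time linear in their total size.

**Algorithm 1** PilotPartition

**Require:** $G,t,K,\epsilon,\delta$

*Step 1:*

- Set $r=\lceil1/\delta\rceil$, $u_0=\epsilon^2\delta^2n/(100K)$ and $u=\max(1,\lfloor u_0\rfloor)$.
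- Draw independent pilots $\xi_1,\dots,\xi_r$.

*Step 2:* For $j=1,\dots,r$ and each large cluster of $\xi_j$:

- Traverse a spanning tree of the cluster depth-first, and list its unassigned targets in order of first visit.
- Cut the list into consecutive blocks of $u$ targets, the last possibly shorter. Make each block a community.

*Step 3:*

- Put all unassigned targets in $C_0$.
- **Return** $C_0$ and the communities $C_1,\dots,C_L$.

### Earlier work

Uniqueness of the giant cluster has been established, under suitable hypotheses, for expanders [4], dense graphs [6] and vertex-transitive graphs [9]. These results concern clusters of linear size and rely on the geometry of the graph. For general graphs, Aldous [3] and Christoph, Morawski and Wigderson [8] study when large clusters appear. Gladkov [10] proves inequalities between the connection probabilities of a few nodes. We know of no earlier decomposition of an arbitrary graph into communities at sublinear scales.

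The closest relatives of Theorem 1 count *single edges* between distinct clusters. They are the argument of Aizenman, Kesten and Newman [1], Hutchcroft's two-ghost inequality [12], and the sampling lemma of Karger, Klein and Tarjan [13]. Theorem 1 controls *paths of any length*, which is what makes it useful at every scale.

Our proof borrows two ideas. The first is the sprinkling argument of Ajtai, Komlós and Szemerédi [2], which considers all bipartitions of the large clusters and needs many short paths across each one. The second is the Hamming-distance inequality of Grimmett and Piza [11], which we use to dispense with short paths. Lemma 6 bounds a variance by a derivative, in the spirit of [3, 5].

### Proof overview: weak ties

Reveal the clusters of the seeds in $\omega^-$ and divide them into two sides. Suppose a pilot typically has about $\kappa$ disjoint paths between the sides. The revealed information affects only the first and last edge of such a path, however long the path is. We use this to show that the sides stay disconnected in $\omega$ with probability at most $2e^{-\epsilon^2\kappa/2}$. There are only $2^K$ divisions, so those which survive in $\omega$ typically have $\kappa=O(K/\epsilon^2)$.

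### Proof overview: communities

Each community in Algorithm 1 is spanned by a stretch of a tree traversal. If the community meets two territories, its stretch contains a weak tie. The number of weak ties does not depend on how finely we cut, so sufficiently fine cutting leaves most communities intact.

## 1.3 Weak ties

**Theorem 1.** *For every network, every $t>0$, $\epsilon\in(0,1)$ and $K\ge1$, and either choice of active set,*

$$\mathbb E[Z(\xi)]\le\frac{14K}{\epsilon^2}.$$

*Proof.* For disjoint node sets $P,Q$ and a cascade $\zeta$, let $\mathrm{cut}_\zeta(P,Q)$ be the least number of live edges separating $P$ from $Q$. It is zero if either set is empty. Put

$$\kappa(P,Q)=\mathbb E[\mathrm{cut}_\xi(P,Q)].$$

We first need a lower tail bound for cuts at rate $t$. Its proof is deferred to Section 1.4.

**Lemma 3.** *Fix $P,Q$ and let $\kappa=\kappa(P,Q)$. A cascade $\zeta$ at rate $t$ satisfies*

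$$\Pr[\mathrm{cut}_\zeta(P,Q)\le\kappa/2]\le e^{-\epsilon\kappa/2}.$$

### Analysis of a single division

Fix a nonempty seed set $R$. Let $A_1,\dots,A_m$ be the node sets of the clusters of $\omega^-$ which meet $R$. Write $A_R$ for their union and $\mathcal F$ for the list $(A_1,\dots,A_m)$.

For $s\in\{+,-\}^m$, let $P_s$ be the union of the $A_i$ with $s_i=+$, and let $Q_s$ be the union of the others. Given $\mathcal F$, these are fixed sets. Write $\kappa_s=\kappa(P_s,Q_s)$.

**Lemma 4.** *For every $s$,*

$$\Pr[\omega\text{ has no path from }P_s\text{ to }Q_s\mid\mathcal F]\le2e^{-\epsilon^2\kappa_s/2}.$$

*Proof.* Call an edge *exterior* if it has no endpoint in $A_R$. Call it a *boundary* edge if it has exactly one endpoint in some $A_i$.

The event that $\mathcal F$ takes a given value depends only on the copies in $\omega^-$ of non-exterior edges. It forces $\omega^-$ to have no copies of boundary edges. Also, $\omega\setminus\omega^-$ is a cascade at rate $\epsilon t$, independent of $\omega^-$. Hence, given $\mathcal F$, the multiplicities in $\omega$ of exterior and boundary edges are independent Poisson variables, with means $tw_e$ and $\epsilon tw_e$ respectively.

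We can therefore generate these multiplicities from a fresh cascade $\zeta$ at rate $t$. We keep every live exterior edge, and keep each live boundary edge independently with probability $\epsilon$.

By Menger's theorem, $\zeta$ contains $X=\mathrm{cut}_\zeta(P_s,Q_s)$ edge-disjoint paths from $P_s$ to $Q_s$. By passing to subpaths, we may assume that their interior nodes avoid $P_s\cup Q_s=A_R$. Each path then consists of exterior edges and at most two boundary edges. Given $\zeta$, the paths survive independently, each with probability at least $\epsilon^2$.

By Lemma 3, the probability that none survives is at most

$$\mathbb E[(1-\epsilon^2)^X]\le\Pr[X\le\kappa_s/2]+e^{-\epsilon^2\kappa_s/2}\le2e^{-\epsilon^2\kappa_s/2}.\qquad\square$$

### Analysis of a random division

Give each cluster of $\omega$ an independent uniform sign. Each $A_i$ inherits the sign of the cluster containing it. This defines a random vector $\sigma\in\{+,-\}^m$.

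**Lemma 5.** $\mathbb E[\mathrm{cut}_\xi(P_\sigma,Q_\sigma)\mid\mathcal F]\le(2\ln2)\,m/\epsilon^2$.

*Proof.* Let $\pi_s=\Pr[\sigma=s\mid\mathcal F]$. For $\sigma$ to equal $s$, the cascade $\omega$ must have no path from $P_s$ to $Q_s$, and the cluster containing $A_1$ must receive sign $s_1$. Lemma 4 thus gives $\pi_s\le e^{-\epsilon^2\kappa_s/2}$.

The pilot is independent of $(\mathcal F,\sigma)$, so the expectation in the lemma equals

$$\sum_s\pi_s\kappa_s\le\frac2{\epsilon^2}\sum_s\pi_s\ln\frac1{\pi_s}\le\frac{2}{\epsilon^2}\,m\ln2.$$

The last step bounds the entropy of a distribution on $2^m$ points. $\square$

### Separating all territories

Fix $\omega^-$, $\omega$ and $\xi$. Let $\lambda_a$ be the least number of live edges of $\xi$ separating territory $a$ from the other territories, and put $Y=\sum_a\lambda_a$. Deleting all these cuts shows that $Z(\xi)\le Y$.

Identify each territory to a single terminal, discard loops, double every live edge of $\xi$, and apply Lemma 2. We obtain $Y$ paths in $\xi$, counted with repetition. Each joins two different territories, and every live edge lies on at most two of them.

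In case (a), let $R$ be the given seed set. In case (b), put each target in $R$ with probability $\min(1,K/n)$, independently of everything else. In both cases $R$ has at most $K$ nodes in expectation. If $R$ is empty, take $P_\sigma=Q_\sigma=\emptyset$.

Consider one of the $Y$ paths. Its endpoints lie in different clusters of $\omega$, and hence in different clusters of $\omega^-$. In case (a), both of these clusters of $\omega^-$ meet $R$. In case (b), both are large, so they meet $R$ independently with probability at least $1-1/e$ each. Independently of $R$, the endpoints receive opposite signs with probability $1/2$.

The path therefore joins $P_\sigma$ to $Q_\sigma$ with probability at least $\frac12(1-1/e)^2$. At most $2\,\mathrm{cut}_\xi(P_\sigma,Q_\sigma)$ of the paths can do so. Taking expectations, and applying Lemma 5 for each value of $R$, gives

$$\frac12(1-1/e)^2\,\mathbb E[Y]\le2\,\mathbb E[\mathrm{cut}_\xi(P_\sigma,Q_\sigma)]\le\frac{(4\ln2)K}{\epsilon^2}.$$

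Since $8\ln2/(1-1/e)^2<14$, Theorem 1 follows. $\square$

## 1.4 Concentration lemmas

We now prove Lemma 3, by the argument of [11] adapted to Poisson multiplicities.

*Proof of Lemma 3.* Write $X(\zeta)=\mathrm{cut}_\zeta(P,Q)$, and let $N(\zeta)$ be the number of live edges. The event $\mathcal D=\{X\le\kappa/2\}$ is decreasing. It has positive probability, since it contains the empty cascade.

At rate $x$, the probability of a configuration $\zeta$ is $x^{N(\zeta)}e^{-x\sum_ew_e}$ times a factor that does not depend on $x$. Differentiating gives

$$x\frac d{dx}\ln\Pr\nolimits_x[\mathcal D]=\mathbb E_x[N\mid\mathcal D]-\mathbb E_x[N].$$

By Lemma 1, we can couple an unconditioned cascade $\zeta$ with a cascade $\zeta'\subseteq\zeta$ conditioned on $\mathcal D$. Deleting one live edge lowers $X$ by at most one. Hence

$$N(\zeta)-N(\zeta')\ge X(\zeta)-X(\zeta')\ge X(\zeta)-\kappa/2.$$

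For $x\ge(1-\epsilon)t$, monotonicity gives $\mathbb E_x[X]\ge\kappa$. So $x\frac d{dx}\ln\Pr_x[\mathcal D]\le-\kappa/2$ in this range. Integrating from $(1-\epsilon)t$ to $t$ yields $\Pr_t[\mathcal D]\le(1-\epsilon)^{\kappa/2}\le e^{-\epsilon\kappa/2}$. $\square$

For $s>0$, let $\Lambda_s(\omega)$ be the set of targets in clusters of size at least $s$. Put $\theta_s(t)=\mathbb E|\Lambda_s(\omega)|/n$. This function of $t$ is nondecreasing and takes values in $[0,1]$. Therefore, for $\epsilon\le1/2$,

$$\int_0^\infty t\theta_s'(t)\,\frac{dt}t\le1,\qquad\int_0^\infty\big(\theta_s(t)-\theta_s((1-\epsilon)t)\big)\frac{dt}t\le\ln\frac1{1-\epsilon}\le2\epsilon.\tag{1}$$

**Lemma 6.** *Let $C_1,\dots,C_L$ be a fixed partition of the targets, and fix numbers $a_v\in[-1,1]$. Put $F_i=\sum_{v\in C_i\cap\Lambda_s(\omega)}a_v$. Then*

$$\sum_i\mathbb E\big|F_i-\mathbb E[F_i]\big|\le\sqrt{2Lsn\,t\theta_s'(t)}.$$

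*Proof.* Adding a live edge merges at most two clusters, and only clusters of size below $s$ can newly enter $\Lambda_s$. Hence $\sum_i|\nabla_eF_i|\le\nabla_e|\Lambda_s|\le2s$. The first two parts of Lemma 1 give

$$\sum_i\mathrm{Var}(F_i)\le2s\,t\sum_ew_e\,\mathbb E\big[\nabla_e|\Lambda_s|\big]=2sn\,t\theta_s'(t).$$

The claim follows from the Cauchy–Schwarz inequality. $\square$

## 1.5 Communities at every scale

In this subsection $A$ is the union of the large clusters of $\omega^-$. A set of nodes is *split* if it meets two different territories.

**Theorem 2.** *Let $t>0$, $K\ge1$ and $\epsilon,\delta\in(0,1)$. On every network, Algorithm 1 returns a partition $C_0,C_1,\dots,C_L$ of the targets with $L\le202K/(\epsilon\delta)^2$ and*

$$\mathbb E\Big[\,|C_0\cap A|+\sum_{i\ge1:\ C_i\text{ split}}|C_i|\,\Big]\le\delta n.\tag{2}$$

*The expectation includes the pilots. In particular, some fixed partition satisfies both bounds.*

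*Proof.* At most $n/u$ blocks have exactly $u$ targets. Each pilot has at most $K$ large clusters, and each of these contributes at most one shorter block. Since $u\ge u_0/2$ and $r\le2/\delta$,

$$L\le\frac{2n}{u_0}+rK\le\frac{202K}{(\epsilon\delta)^2}.$$

### Analysis of Step 2

A depth-first traversal is a walk that uses each edge of its tree twice. A *stretch* is a sequence of consecutive steps of this walk.

**Lemma 7.** *Fix one depth-first traversal of a spanning tree of each cluster of $\xi$. In any family of stretches which share no step, at most $2Z(\xi)$ visit two different territories.*

*Proof.* Such a stretch is a walk in $\xi$ between two territories, so it uses a weak tie. Each weak tie is used by at most two steps. $\square$

Associate with each block the stretch from the first visit of its first target to the first visit of its last target. The stretches from a given pilot share no step. By Lemma 7 and Theorem 1, each pilot contributes at most $28K/\epsilon^2$ split blocks in expectation.

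If $u=1$, no block is split. Otherwise every block has size at most $u_0$, and the expected total size of the split blocks is at most

$$r\cdot\frac{28K}{\epsilon^2}\cdot u_0\le0.56\,\delta n.$$

### Analysis of Steps 1 and 3

Let $p_v=\Pr[v\in A]$. The pilots are independent copies of $\omega^-$. A target lies in $C_0$ exactly when it belongs to no large cluster of any pilot. Thus

$$\Pr[v\in C_0\cap A]=p_v(1-p_v)^r\le\frac1{er}\le\frac\delta e.$$

Summing over the targets and using $0.56+1/e<1$ proves (2). $\square$

At most rates, we can state the result in terms of $\omega$ alone.

**Corollary 1.** *Fix a network, $K\ge1$ and $\delta\in(0,1)$. For every rate outside a set of logarithmic measure at most $\delta$, there is a fixed partition of the targets into $O(K/\delta^6)$ communities with the following property. After discarding a random set of targets of expected size at most $\delta n$, no community meets two large clusters of $\omega$.*

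*Proof.* Take $s=n/K$ and $\epsilon=\delta^2/4$. By (1) and Markov's inequality, $\theta_s(t)-\theta_s((1-\epsilon)t)\le\delta/2$ outside a set of logarithmic measure at most $\delta$.

At such a rate, apply Theorem 2 with error $\delta/2$. Discard $\Lambda_s(\omega)\setminus A$, the set $C_0\cap A$, and the split communities among $C_1,\dots,C_L$. Within each community, all remaining members of $\Lambda_s(\omega)$ lie in one territory, and hence in one cluster of $\omega$. $\square$

## 1.6 Cores of predictable size

In a block model, the giant cluster of community $i$ resembles a random subset of some fixed density $\beta_i$. We now obtain this on any network. A *core* of a community is either a cluster of $\omega$ or the empty set, chosen as a function of $\omega$. Several communities may have the same core.

**Theorem 3.** *Fix a network, $K\ge1$ and $\delta\in(0,1/2]$. For every rate outside a set of logarithmic measure at most $\delta$, there exist a fixed partition $C_1,\dots,C_L$ of the targets with $L\le K\delta^{-O(1/\delta)}$, numbers $\beta_i\in[0,1]$, and cores $\Gamma_i$ with the following properties. Write $\chi_v=\mathbf 1\{v\in\Gamma_i\}$ for $v\in C_i$.*

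1. *The expected number of targets $v$ which have $\chi_v=0$ and lie in a cluster of size at least $\delta n/K$ is at most $\delta n$.*
2. *For all fixed numbers $a_v\in[-1,1]$,*

$$\sum_{i=1}^L\mathbb E\Big|\sum_{v\in C_i}a_v(\chi_v-\beta_i)\Big|\le\delta n.$$

*Proof.* We look for two well-separated sizes such that few targets lie in clusters of intermediate size. We then apply Theorem 2 at the larger size and Lemma 6 at the smaller one. Set

$$J=\lceil6/\delta\rceil,\quad\eta=1/J,\quad\epsilon=\eta^3,\quad\gamma=\eta^{13}/406,\quad s_j=\gamma^j\,\delta n/K\quad(0\le j\le J).$$

### Choosing the rate and the scale

Call $t$ *good* if, for every $j$,

$$t\theta_{s_j}'(t)\le\eta^{-2}\qquad\text{and}\qquad\theta_{s_j}(t)-\theta_{s_j}((1-\epsilon)t)\le\eta.$$

By (1), the other rates have logarithmic measure at most $(J+1)(\eta^2+2\eta^2)\le6\eta\le\delta$.

Fix a good $t$. The numbers $\theta_{s_j}(t)$ are nondecreasing in $j$ and lie in $[0,1]$. So some $j<J$ has $\theta_{s_{j+1}}(t)-\theta_{s_j}(t)\le\eta$. Put $s=s_j$, $A=\Lambda_s(\omega^-)$ and $A'=\Lambda_{\gamma s}(\omega)$. Then

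$$A\subseteq A',\qquad\mathbb E|A'\setminus A|\le2\eta n.\tag{3}$$

### Choosing the communities and cores

Take a fixed partition from Theorem 2, with parameters $n/s,\epsilon,\eta$ in place of $K,\epsilon,\delta$. Divide $[0,1]$ into $J$ intervals of length $\eta$. Refine every part, including $C_0$, according to the interval containing $\Pr[v\in A']$. Call the resulting parts $C_1,\dots,C_L$, and let $\beta_i$ be any point in the interval belonging to $C_i$. We have

$$L\le203\,\eta^{-9}\,n/s\le K\delta^{-O(1/\delta)}.$$

Among the clusters of $\omega$ of size at least $\gamma s$, let $\Gamma_i$ be one containing the most members of $C_i$, with ties broken by a fixed rule. If none meets $C_i$, let $\Gamma_i$ be empty. Thus $\chi_v=1$ implies $v\in A'$.

Suppose that $C_i$ comes from an unsplit block. Then $C_i\cap A$ is empty or lies in a single cluster of $\omega$ of size at least $s$. Hence $|C_i\cap\Gamma_i|\ge|C_i\cap A|$. By (2), all the other parts together contain at most $\eta n$ members of $A$ in expectation. Combining this with (3) gives

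$$\mathbb E\sum_v\big|\mathbf 1\{v\in A'\}-\chi_v\big|\le3\eta n.\tag{4}$$

Every target in a cluster of size at least $\delta n/K$ belongs to $A'$, so (4) proves the first property.

### Bounding the fluctuations

Let $F_i=\sum_{v\in C_i\cap A'}a_v$. Since $t$ is good, Lemma 6 gives

$$\sum_i\mathbb E\big|F_i-\mathbb E[F_i]\big|\le\sqrt{2L\gamma sn\,\eta^{-2}}\le n\sqrt{406\,\gamma\,\eta^{-11}}=\eta n.$$

Replacing $\mathbb E[F_i]$ by $\beta_i\sum_{v\in C_i}a_v$ costs at most $\eta n$ in total. Replacing $\mathbf 1\{v\in A'\}$ by $\chi_v$ costs at most $3\eta n$, by (4). The sum in the second property is therefore at most $5\eta n\le\delta n$. $\square$

# 2 Exploring and seeding an arbitrary network

## 2.1 Random walks stay in one territory

In the query model of [18], querying a node reveals its incident edges. ARISEN samples a community with a random walk, and the block model is needed to keep that walk from leaving. On an arbitrary network with known propagation probabilities, one can walk on a pilot instead. The live edges at a node are drawn when they are first revealed, so $T$ steps cost at most $T$ queries.

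**Corollary 2.** *Start at a uniformly random target and take $T$ steps of simple random walk on $\xi$, staying put if the start is isolated. With probability at least*

$$1-\frac{28\,TK}{\epsilon^2n},$$

*all visited nodes which lie in large clusters of $\omega^-$ belong to a single cluster of $\omega$.*

*Proof.* Condition on the three cascades, and let $d_v$ be the degree of $v$ in $\xi$. Initially, each non-isolated node $v$ has probability at most $d_v/n$. The degree measure is invariant for the walk, so this bound holds at every step. A given live edge is therefore used at a given step with probability at most $2/n$.

A walk which meets two territories uses a weak tie, and this has probability at most $2TZ(\xi)/n$. Now take expectations and apply Theorem 1. $\square$

For fixed $\epsilon$, clusters of polynomial size and walks of polylogarithmic length, the failure probability is $o(1)$. These are the scales considered in [18].

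## 2.2 Influence is a sum over cores

The analysis in [18] credits $\beta_i|C_i|$ for each community whose giant cluster is seeded. The same accounting is valid on any network. It holds for all seed sets at once, including those chosen after the cascade is seen. Let $I_\omega(S)$ be the number of targets influenced by $S$ in $\omega$.

**Corollary 3.** *At every rate covered by Theorem 3,*

$$\mathbb E\Big[\max_S\Big|\,I_\omega(S)-\sum_{i:\ \Gamma_i\cap S\ne\emptyset}\beta_i|C_i|\,\Big|\Big]\le3\delta n,$$

*where the maximum is over all sets of at most $K$ nodes.*

*Proof.* The influenced targets with $\chi_v=1$ number exactly $\sum_{i:\Gamma_i\cap S\ne\emptyset}|C_i\cap\Gamma_i|$. For every $S$, this differs from the sum in the statement by at most $\sum_i\big||C_i\cap\Gamma_i|-\beta_i|C_i|\big|$. By the second property with $a_v=1$, that quantity has expectation at most $\delta n$.

Of the influenced targets with $\chi_v=0$, at most $\delta n$ lie in clusters of size below $\delta n/K$. The rest are counted by the first property, whatever $S$ is. $\square$

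## 2.3 Joint influence is witnessed by single nodes

The next consequence has no additive error and no dependence on $n$.

**Corollary 4.** *Let $R$ be a set of at most $K$ seeds, and let $\delta\in(0,1)$. Let $B$ be the set of nodes which $R$ influences with probability at least $\delta$ at rate $(1-\epsilon)t$. There is a set $X$ of at most $57K/(\epsilon^2\delta^3)$ nodes such that, for every $v\in B$, some fixed $x\in X$ alone influences $v$ with probability at least $\delta^2/2$ at rate $t$.*

*Proof.* Let $X$ be a maximal subset of $B$ in which any two distinct nodes are connected in $\omega$ with probability below $\delta^2/2$. Maximality gives the covering property. It remains to bound the number $M$ of nodes in $X$.

Use active set (a). By Harris's inequality, two distinct nodes of $X$ are both active with probability at least $\delta^2$. They therefore lie in different territories with probability at least $\delta^2/2$.

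The clusters of $\xi$ which meet $R$ contain at least $\delta M$ nodes of $X$ in expectation. Within each such cluster, list these nodes in depth-first order. This produces at least $\delta M-K$ consecutive pairs in expectation, and the pairs are independent of the territories. The stretches joining consecutive nodes share no step. Lemma 7 and Theorem 1 give

$$\frac{\delta^2}2(\delta M-K)\le\frac{28K}{\epsilon^2},$$

which implies the bound. $\square$

Corollary 4 is false for directed networks. Let each of $K$ seeds point to each of arbitrarily many followers, with propagation probability $1/K$. The seeds jointly reach each follower with constant probability, but any single other node reaches it with probability $O(1/K)$.

# 3 Lower bounds and limitations

## 3.1 The number of weak ties

Theorem 1 is optimal up to its constant. In particular, it fails without the slack $\epsilon$.

**Proposition 1.** *For every $K\ge2$ and $\epsilon\le1/4$, there are a network, a rate and a seed set with $\mathbb E[Z(\xi)]=\Omega(K/\epsilon^2)$.*

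*Proof.* Let $\ell=\lfloor1/\epsilon\rfloor$. Join two seeds by $2^\ell$ internally disjoint routes, each with $\ell$ edges of weight one. Choose $(1-\epsilon)t=\ln2$, so that $t\le1$. An edge has a live copy with probability $1/2$ in each of $\omega^-$ and $\xi$, and with probability $p\le(1+\epsilon)/2$ in $\omega$. Thus $2^\ell p^\ell\le e$ and $p^\ell\le1/2$.

For a given route and $i,j\ge0$ with $i+j\le\ell-2$, consider the following event:

- The first $i$ and last $j$ edges are live in $\omega^-$.
- Edge $i+1$ is not live in $\omega$, and edge $\ell-j$ is not live in $\omega^-$.
- Edges $i+1,\dots,\ell-j$ are live in $\xi$.

These $\ell(\ell-1)/2$ events are disjoint, and each has probability at least $2^{-\ell}/8$. Independently, every other route is broken in $\omega$ with probability at least $(1-p^\ell)^{2^\ell}\ge e^{-2e}$.

When both things happen, the seeds lie in different territories, and the route contains a path of $\xi$ between these territories. Different routes require different weak ties. Hence $\mathbb E[Z(\xi)]\ge e^{-2e}\ell(\ell-1)/16$. Now take $\lfloor K/2\rfloor$ disjoint copies. $\square$

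The same example applies to active set (b) if the seeds are the only targets.

## 3.2 The number of communities

Linear dependence on $K$ in Theorem 2 is necessary. With $n=K$ isolated targets, (2) forces $L\ge(1-\delta)K$.

The gap between the polynomial bound of Corollary 1 and the exponential bound of Theorem 3 is also unavoidable.

**Proposition 2.** *For $K=1$ and every $\delta\le1/240$, there is a network on which the conclusion of Theorem 3 requires $L\ge\frac13\,2^{\lfloor1/(240\delta)\rfloor}$.*

*Proof.* Take a complete binary tree of depth $h=\lfloor1/(240\delta)\rfloor$ with unit weights. The targets are its $n=2^h$ leaves. Consider the rates at which the failure probability $f=e^{-t}$ of an edge lies in $[12\delta,24\delta]$. These have logarithmic measure at least $\ln2/\ln(1/(12\delta))>\delta$, so the conclusion must hold at one of them.

At that rate, the cluster of the root has expected size at least $(1-hf)n\ge0.9n$. The event that its size is below $\delta n$ contributes at most $\delta n$ to this expectation. The two properties in Theorem 3 then give

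$$\sum_i\beta_i|C_i|\ge(0.9-3\delta)n\ge0.88n.$$

Now let $|C_i|\ge2$. Descend from the root, always toward the child above more members of $C_i$, until at most $\frac23|C_i|$ members remain below. At least $\frac13|C_i|$ members then remain below. If the last edge traversed fails, no cluster contains more than $\frac23|C_i|$ members. Hence

$$\mathbb E\big||C_i\cap\Gamma_i|-\beta_i|C_i|\big|\ge f\,(\beta_i-\tfrac23)|C_i|.$$

Sum this over the communities of size at least two, and apply the second property. Each singleton has $\beta_i-\frac23\le\frac13$. We obtain

$$\sum_i\beta_i|C_i|\le\frac{2n}3+\frac{\delta n}f+\frac L3\le\frac{3n}4+\frac L3.$$

Comparing the two bounds gives $L\ge n/3$. $\square$

## 3.3 What is not proved

Theorems 2 and 3 have additive error $\delta n$. They are informative when the relevant clusters hold a non-negligible share of the targets, although the target set may be any subpopulation.

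A core may use edges outside its community, and we do not claim that different pairs of cores merge independently.

We also give no method for estimating cluster sizes from few queries. ARISEN uses the parameters of the block model for that step, so its approximation guarantee does not transfer to arbitrary networks.

Finally, we do not know whether Corollary 1 holds at every rate with a number of communities linear in $K$. Proposition 1 shows that such a result cannot come from removing the slack in Theorem 1.
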